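# Unaligned ordinal scales calibrate each other: minimax rates with unknown links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source and a target ordinal response that share an unknown increasing latent regression function and have their own unknown links and thresholds. We ask whether the mismatch between the two scales can replace knowledge of the links. For every admissible configuration of thresholds and every pair of sample sizes, we determine the minimax risk for the latent function up to constants. The risk depends on how well the ratios of the threshold gaps are approximated by fractions. A two-step algorithm attains it without knowing the thresholds. Two three-category scales, neither of which identifies the function alone, typically give a polynomial rate together. With eight or more categories in total and comparable sample sizes, almost every configuration gives the known-link rate. The results extend to a sparse high-dimensional index.

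## 1 Introduction

Transfer learning uses observations from a source task to help with a related target task. Its minimax theory is well developed for sparse linear and generalized linear models (Li et al., 2022; Tian and Feng, 2023). Fu and Yang (2026) extended this theory to cumulative-link models (McCullagh, 1980) whose responses are recorded on different ordinal scales. In their framework the links are known and the predictor is linear. Unalignment is then a nuisance, and the positions of the thresholds do not enter the rates.

In practice, the link is usually chosen for convenience. This matters when the latent response depends on the predictor through an unknown increasing function $g$. A binary response reveals only $F(\tau-g(u))$, so any change in the shape of $g$ can be absorbed by the error distribution $F$. It is therefore natural to ask whether a second, unaligned scale can do the work of a known link, and at what statistical cost.

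There is a simple reason to expect that it can. The probability of $Y\le k$ at $u$ equals the probability of $Y\le k+1$ at $u'$ exactly when $g(u')-g(u)=\tau_{k+1}-\tau_k$. Each gap between thresholds is thus a ruler for the latent scale that does not depend on the link. One ruler leaves a periodic distortion undetected, whereas two rulers of incommensurate lengths leave none.

This identification principle is classical. It goes back to Levine's (1970) study of transformations that make curves parallel, and D'Haultfœuille and Février (2015) used related dense-orbit arguments for discrete instruments. Work on estimation with an unknown link has instead restricted the regression function. Matzkin (1992) imposed shape conditions such as homogeneity. Klein and Sherman (2002) used the shift relation above to estimate thresholds at the parametric rate when the predictor is linear.

The closest rate theory concerns boxcar deconvolution. Johnstone and Raimondo (2004) showed that Diophantine approximation governs the minimax risk in that problem. De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) showed that additional channels help. Those problems are linear and periodic, and their operators are known. Here the coordinate in which the rulers act as translations is the unknown $g$ itself, and the lengths of the rulers are also unknown. To our knowledge, no minimax rate has been obtained for this model.

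Our contributions are the following.

**Methodology**: We fit both samples by minimum distance and then make one linear correction in the fitted latent coordinate. The procedure uses no knowledge of the links, thresholds or design densities beyond regularity bounds.

**Minimax Theory**: We prove matching upper and lower bounds for each threshold configuration. There is no Diophantine assumption, no logarithmic loss and no condition on the ratio of the sample sizes. The ratios of the gaps are always estimated at the parametric rate, even when $g$ is not identified.

**Consequences for Transfer**: We find the best possible and the typical rates for all class counts. They show that an unaligned source can be polynomially more useful than an aligned one.

Section 2 gives the model and the algorithm. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

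## 2 Problem Formulation

### 2.1 Preliminaries

Write $[K]=\{1,\dots,K\}$, $I=[-1,1]$ and $e_j(v)=\exp(-2\pi\mathrm ijv)$. Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. For a function on a compact interval, $\|\cdot\|_q$ is the $L^q$ norm and $\|\cdot\|_{H^\alpha}$ is the $L^2$ Sobolev norm of order $\alpha$. Norms of functions of the predictor are taken over $I$.

The Kolmogorov norm is $\|f\|_{\rm K}=\sup_{I'}|\int_{I'}f|$, where $I'$ ranges over subintervals. Integration by parts gives
$$\Big|\int_{I'}f\phi\Big|\le\|f\|_{\rm K}\,(\|\phi\|_\infty+\|\phi'\|_1).\tag{1}$$
We also use the interpolation inequality (Adams and Fournier, 2003, Theorem 5.2). For integers $0\le k\le l$ with $l\ge1$,
$$\|f^{(k)}\|_2\le C\|f\|_2^{1-k/l}\|f\|_{H^l}^{k/l},\tag{2}$$
uniformly over intervals whose lengths lie between two fixed positive numbers.

### 2.2 Cumulative-Link Models with Unknown Links

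In domain $d\in\{s,t\}$ we observe $n_d\ge3$ copies of $(U^{(d)},Y^d)\in\mathbb R\times[K_d]$, where $K_d\ge2$ is fixed. All observations are independent. Section 3.4 treats the case in which $U^{(d)}$ is an unknown sparse index.

The response is obtained by cutting $g(U^{(d)})+\epsilon_d$ at thresholds $\tau^d_1<\dots<\tau^d_{K_d-1}$. The error $\epsilon_d$ is independent of $U^{(d)}$ and has distribution function $F_d$. Hence
$$P_{d,k}(u):=\mathbb P(Y^d\le k\mid U^{(d)}=u)=F_d(\tau_k^d-g(u)),\qquad k\in[K_d-1].\tag{3}$$
Every component of $\theta=(g,F_s,F_t,\tau^s,\tau^t)$ is unknown.

The two scales have $m=K_s+K_t-4$ gaps $\tau^d_{k+1}-\tau^d_k$ in total, and we assume $m\ge1$. List the gaps as $a=(a_1,\dots,a_m)$. Let $N_i$ be the sample size of the domain containing gap $i$, and label the gaps so that $N_1=\max_iN_i$. An increasing affine change of the latent scale does not affect (3), so we normalize $a_1=1$ and $\int_Ig=0$.

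Define the information at frequency $j$ and the *resolution* of the pair of scales by
$$\lambda_j(a)=\sum_{i=1}^mN_i\langle ja_i\rangle^2,\qquad J(a)=\max\Big\{J\in\mathbb N:\ \sum_{j=1}^{J-1}\frac1{\lambda_j(a)}\le J^{-2\alpha}\Big\}.\tag{4}$$
Here $\alpha$ is the smoothness of $g$, and $1/0=\infty$. The inequality in (4) holds exactly for $1\le J\le J(a)$. Since $\lambda_j\le mN_1/4$,
$$J(a)^{2\alpha+1}\le mN_1.\tag{5}$$

### 2.3 Estimation Procedure

Split each sample into two parts, each of size at least $n_d/5$. For $u\in I$, let $\bar P^{(1)}_{d,k}(u)$ be the indicator $\mathbf 1\{Y^d\le k\}$ of the first-part observation whose predictor lies in $I$ and is nearest to $u$. Set it to zero if there is no such observation. Define $\bar P^{(2)}_{d,k}$ in the same way from the second part. As in Gasser and Müller (1979), integrating these step functions avoids estimation of the design density.

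The first step produces a pilot $\hat\theta$, with latent function $\hat g$, gaps $\hat a$ and curves $\hat P_{d,k}$. The second step works in the pilot's latent coordinate. Put $\hat J=J(\hat a)$ and $\ell=\hat g(1)-\hat g(-1)$. For a function $f$ on $I$, write
$$f^\circ(v)=f\big(\hat g^{-1}(\hat g(-1)+v)\big),\qquad v\in[0,\ell].$$
For a function $w$ on $[0,\ell]$, let $\Delta_iw(v)=w(v+\hat a_i)-w(v)$ on $[0,\ell-\hat a_i]$, and let $\Delta w=(\Delta_iw)_{i\le m}$. If gap $i$ lies between thresholds $k$ and $k+1$ of domain $d$, define
$$\mu_i=-(\hat P^\circ_{d,k})',\qquad \hat D_i(v)=\frac{\bar P^{(2)\circ}_{d,k}(v)-\bar P^{(2)\circ}_{d,k+1}(v+\hat a_i)}{\mu_i(v)}.$$
Up to an additive constant, $\hat D_i$ is a noisy version of $\Delta_i(g-\hat g)^\circ$.

For any vector of functions $D=(D_i)_{i\le m}$ on these intervals, set
$$b_j(D)=\int_0^{\ell-1}D_1(v)\cos\frac{\pi jv}{\ell-1}\,dv,\qquad c_j(D)=\frac{e_j(\hat a_i)\int_0^1D_ie_j-\int_0^{\hat a_i}D_1e_j}{1-e_j(\hat a_i)}.$$
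In $c_j$, the index $i=i(j)$ maximizes $N_i\langle j\hat a_i\rangle^2$. For $1\le j<\hat J$ we have $\lambda_j(\hat a)>0$, so the denominator is nonzero and $i(j)\ne1$. Define the seminorm
$$|D|_*^2=\sum_{0\le j<\hat J}b_j(D)^2+\sum_{1\le j<\hat J}|c_j(D)|^2.$$

> **Algorithm 1: Cross-Calibration Algorithm**
>
> **Require:** Both samples; the sets $\Theta$ and $\mathcal G$ of Section 3.1.
>
> 1. **Pooling step.** Choose $\hat\theta\in\Theta$ to minimize, within an additive error $1$,
> $$\max_{d,k}\sqrt{n_d}\,\big\|\bar P^{(1)}_{d,k}-P_{d,k}(\cdot\,;\theta)\big\|_{\rm K}.$$
> 2. **Correction step.** Choose $\tilde g\in\mathcal G$ to minimize, within an additive error $\hat J^{-\alpha}$,
> $$f\mapsto\big|\hat D-\Delta(f-\hat g)^\circ\big|_*.$$
>
> **Ensure:** The gap estimator $\hat a$ and the latent function estimator $\tilde g$.

The tolerances allow both searches to run over fixed countable dense sets, so the estimators can be taken measurable.

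## 3 Main Results

### 3.1 Assumptions and Parameter Space

Fix an integer $\alpha\ge3$ and constants $L\ge2$, $\gamma\in(0,1)$ and $T,B,M>0$. We take $B$ sufficiently large given $(\alpha,L)$, and then $M$ sufficiently large given $(\alpha,L,T,B)$.

**A1.** $U^{(d)}$ has a density $q_d$ with $q_d\ge1/M$ on $I$ and $q_d(u)\le M/(1+u^2)$ on $\mathbb R$.

**A2.** The restriction of $g$ to $I$ belongs to
$$\mathcal G=\Big\{f:\ \|f\|_{H^\alpha}\le B,\ f'\ge1/B,\ \int_If=0,\ f(1)-f(-1)\ge L\Big\}.$$

**A3.** $\|\tau^d\|_\infty\le T$, $a_1=1$, and $\gamma\le a_i\le L-1$ for all $i$.

**A4.** On $[-T-2B,T+2B]$, the distribution function $F_d$ is twice continuously differentiable, with $1/M\le F_d'\le M$ and $|F_d''|\le M$.

Every $f\in\mathcal G$ satisfies $\|f\|_\infty\le f(1)-f(-1)\le2B$. Thus A4 covers all arguments of $F_d$ that occur for $u\in I$. Conditions A2 and A3 make the range of $g$ at least $a_1+a_i$ long. This is the length that appears in the periodicity theorem of Fine and Wilf (1965).

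Let $\Theta$ be the set of parameters satisfying A2–A4, and let $\Theta(\tau)$ be its subset with given thresholds $\tau=(\tau^s,\tau^t)$. For fixed designs satisfying A1, define
$$\mathcal R(\tau)=\inf_{\check g}\sup_{\theta\in\Theta(\tau)}\mathbb E_\theta\|\check g-g\|_2^2.$$
The estimators in this infimum may use $\tau$. Unless stated otherwise, $c,C>0$ depend only on the class counts and the constants above.

### 3.2 Convergence Rates for Estimation

**Lemma 3.1 (Gap Estimation in the Pooling Step).** *Under A1–A4, $\mathbb E_\theta(\hat a_i-a_i)^2\le C/N_i$ for every $i\in[m]$.*

*Proof.* See Supplement A.

**Theorem 3.2 (Upper Bound).** *Under A1, for every $\theta\in\Theta$ and all $n_s,n_t\ge3$, Algorithm 1 satisfies*
$$\mathbb E_\theta\|\tilde g-g\|_2^2\le C\,J(a)^{-2\alpha}.$$

*Proof.* See Supplement B.

**Theorem 3.3 (Minimax Lower Bound).** *Under A1, for every $\tau$ satisfying A3 and all $n_s,n_t\ge3$,*
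$$\mathcal R(\tau)\ge c\,J(a)^{-2\alpha}.$$

*Proof.* See Supplement C.

**Remark 3.4 (Interpretation of the rate).** The two theorems give $\mathcal R(\tau)\asymp J(a)^{-2\alpha}$, with constants independent of $\tau$. Although this risk is very sensitive to the thresholds, not knowing them costs only a constant factor. The term $\lambda_j$ measures how visible the distortion $z\mapsto z+\rho\sin(2\pi jz)$ of the latent scale is. Gap $i$ cannot detect this distortion when $ja_i$ is an integer.

### 3.3 The Value of Unalignment

We next evaluate the resolution. For $m\ge2$, put $r=m-1=K_s+K_t-5$ and
$$Q(x)=\int_{[-1/2,1/2]^r}\frac{x\,dy_2\cdots dy_m}{x+\sum_{i=2}^mN_iy_i^2},\qquad J_*=\max\{J\in\mathbb N:JQ(J^{2\alpha})\le1\}.$$
The following proposition shows that $J_*^{-2\alpha}$ is both the best possible and the typical rate.

**Proposition 3.5 (Best and Typical Scales).** *Every gap vector satisfies $J(a)\le16J_*$. If $(a_2,\dots,a_m)$ is drawn from a density bounded by $M$ on $[\gamma,L-1]^r$, then $\mathbb P\{J(a)\le\eta J_*\}\le C\eta$ for $0<\eta<1$.*

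**Corollary 3.6 (Explicit Rates).** *Assume A1 and A3.*

*(i) If $q\in\mathbb N$ and all $qa_i$ are integers, then $\mathcal R(\tau)\ge cq^{-2\alpha}$ for all sample sizes. If some $a_i$ is irrational, then $\mathcal R(\tau)\to0$ as $\min(n_s,n_t)\to\infty$.*

*(ii) Suppose $n_s\asymp n_t\asymp n$, with constants on which $c$ may depend, and put*
$$\psi_n=\begin{cases}n^{-\alpha/(\alpha+1)},&K_s+K_t=6,\\ (\log n/n)^{2\alpha/(2\alpha+1)},&K_s+K_t=7,\\ n^{-2\alpha/(2\alpha+1)},&K_s+K_t\ge8.\end{cases}$$
*Then $J_*^{-2\alpha}\asymp\psi_n$, and $\mathcal R(\tau)\ge c\psi_n$ for every $\tau$. Conversely, $\mathcal R(\tau)=O(\psi_n)$ if $a$ is badly approximable, meaning that $\inf_{j\ge1}j^{1/r}\max_i\langle ja_i\rangle>0$. When $K_s+K_t\ge8$, it also holds for Lebesgue-almost every $(a_2,\dots,a_m)$.*

*Proof.* See Supplement D for both statements.

The last rate is the usual one for a regression function of smoothness $\alpha$ (Stone, 1982), which is the rate with known links. A binary scale has no gap and contributes nothing to (4). A single generic scale therefore needs four categories to identify $g$, and six to attain the known-link rate. The transition at $r=3$ comes from the integral that also decides transience of the simple random walk on $\mathbb Z^r$.

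**Remark 3.7 (Comparison of aligned and unaligned scales).** Take comparable sample sizes. If the two scales have the same thresholds, their gaps repeat in (4), and they behave as a single scale. This gives the following comparison.

| $(K_s,K_t)$ | Best aligned scales | Typical unaligned scales |
|---|---|---|
| $(3,3)$ | no consistent estimator | $n^{-\alpha/(\alpha+1)}$ |
| $(4,4)$ | $n^{-\alpha/(\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ |
| $(5,5)$ | $(\log n/n)^{2\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ |

Different class counts are not sufficient. The thresholds $(-3,-1,1,3)$ and $(-1,1)$ simulated by Fu and Yang (2026) have equal gaps, so $J(a)=1$.

**Remark 3.8 (Unequal sample sizes).** Let $n_t\le n_s$. For $(K_s,K_t)=(3,3)$, the typical rate is $n_t^{-\alpha/(\alpha+1)}$, however large the source is. For $(4,3)$, it is the source-only rate $n_s^{-\alpha/(\alpha+1)}$ while $n_t\le n_s^{\alpha/(\alpha+1)}$. Beyond that point it is $(n_sn_t)^{-\alpha/(2\alpha+1)}$ up to a logarithmic factor, so the effective sample size is the geometric mean. The calculation is in Supplement D.

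### 3.4 High-Dimensional Index

Now suppose that we observe $X^{(d)}\sim N(0,I_p)$ in place of $U^{(d)}=X^{(d)\top}\beta_d$. The unknown unit vectors $\beta_s,\beta_t$ satisfy the transfer condition of Fu and Yang (2026):
$$\|\beta_s\|_0\le s_1,\qquad\|\beta_t-\beta_s\|_1\le h.$$
In addition to A2–A4, assume that $g$ is nondecreasing on $\mathbb R$ and that $|P_{d,k}'|,|P_{d,k}''|\le M$ on $\mathbb R$.

**Proposition 3.9 (Unknown Sparse Index).** *Suppose $n_t\le n_s$, $s_1\log(pn_s)\le n_s^{1/2}$ and $h\le n_t^{-1/4}$. For every $\tau$ satisfying A3, the minimax risk for $g$ over this class is of order $J(a)^{-2\alpha}$. It is attained by an estimator that does not use $\tau$.*

*Proof.* See Supplement E.

## 4 Discussion

When the links are unknown, the mismatch between two ordinal scales carries information about the latent scale, and the resolution (4) measures that information up to constants. The results concern the shape of $g$, such as whether a risk score has diminishing effects. They do not concern prediction of the category probabilities, which are identified for all thresholds.

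Three limitations remain. The pooling step is a nonconvex problem, and we make no claim about its computational cost. The algorithm uses the smoothness $\alpha$, and the correction argument requires $\alpha\ge3$. Finally, we do not know whether the conditions on $s_1$ and $h$ in Proposition 3.9 are necessary.

# Supplementary Material

Supplements A and B use only a weaker form of (3). With $P_{d,k}=F_d(\tau^d_k-g)$, they require
$$\big|\mathbb P(Y^d\le k\mid U^{(d)}=u)-P_{d,k}(u)\big|\le Cn_d^{-1/2},\qquad u\in I.\tag{6}$$
This slack will absorb the index error in Supplement E.

By Sobolev embedding, $\mathcal G$ is bounded in $C^2(I)$. Hence the change of variable $v=\hat g(u)-\hat g(-1)$ and its inverse have bounded first and second derivatives. Also $2\le\ell\le2B$ and $1+\hat a_i\le\ell$. Each $\mu_i$ takes values in $[1/M,M]$ and is $M$-Lipschitz.

## A Proof of Lemma 3.1

### A.1 Bounds for the Step Functions

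**Lemma A.1.** *Let $\bar P$ be $\bar P^{(1)}_{d,k}$ or $\bar P^{(2)}_{d,k}$, and let $P=P_{d,k}$. For every $q\ge2$ and every fixed bounded measurable $\phi$,*
$$\mathbb E\|\bar P-P\|_{\rm K}^q\le C_qn_d^{-q/2},\qquad\mathbb E\Big|\int_I(\bar P-P)\phi\Big|^2\le C\|\phi\|_\infty^2/n_d.$$

*Proof.* Let $\delta(u)$ be the distance from $u$ to the nearest design point of this part in $I$, with $\delta=2$ if there is none. By A1, $\mathbb P\{\delta(u)>x\}\le e^{-n_dx/(5M)}$. Thus $\bar\delta=\int_I\delta$ satisfies $\mathbb E\bar\delta^{\,q}\le C_qn_d^{-q}$ for $q\ge1$. Each nearest-neighbor cell $I_l$ is an interval with $|I_l|^2\le4\int_{I_l}\delta$. Therefore $\sum_l|I_l|^2\le4\bar\delta$.

Since $P$ is Lipschitz, (6) gives
$$\bar P-P=\sum_l\xi_l\mathbf 1_{I_l}+R,\qquad|R|\le C(\delta+n_d^{-1/2}).$$
Given the design, the $\xi_l$ are independent, centered and bounded by one. The remainder has $\|R\|_1\le C(\bar\delta+n_d^{-1/2})$, which suffices for both claims.

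The primitive of $\sum_l\xi_l\mathbf 1_{I_l}$ linearly interpolates the partial sums of $\xi_l|I_l|$. By Hoeffding's and Doob's inequalities, its supremum norm has conditional $q$th moment at most $C_q\bar\delta^{\,q/2}$. Finally, $\sum_l\xi_l\int_{I_l}\phi$ has conditional variance at most $4\bar\delta\|\phi\|_\infty^2$. ∎

Define
$$Z=1+\max_{d,k}\sqrt{n_d}\,\|\hat P_{d,k}-P_{d,k}\|_{\rm K}.$$
Comparing $\hat\theta$ with $\theta$ in the pooling step gives $Z\le2+2\max_{d,k}\sqrt{n_d}\|\bar P^{(1)}_{d,k}-P_{d,k}\|_{\rm K}$. Hence
$$\mathbb EZ^q\le C_q\quad\text{for every }q\ge2.\tag{7}$$

### A.2 Linearization at the Pilot

Put $w=(g-\hat g)^\circ$ and $\varepsilon_i=ZN_i^{-1/2}$. For gap $i$, lying between thresholds $k$ and $k+1$ of domain $d$, define
$$D_i=\Delta_iw-(a_i-\hat a_i),\qquad\Gamma_i(v)=P^\circ_{d,k}(v)-P^\circ_{d,k+1}(v+\hat a_i).$$
Note that $D_1=\Delta_1w$, because $a_1=\hat a_1=1$. The next lemma does not require $w$ to be small.

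**Lemma A.2.** *For every interval $I'\subset[0,\ell-\hat a_i]$ and every $C^1$ function $\phi$ with $|\phi|\le1$,*
$$\Big|\int_{I'}\phi D_i\Big|\le C\varepsilon_i(1+\|\phi'\|_\infty),\tag{8}$$
$$\Big|\int_{I'}\phi\,(D_i-\Gamma_i/\mu_i)\Big|\le C\varepsilon_i(1+\|\phi'\|_\infty\|w'\|_2).\tag{9}$$

*Proof.* Drop the index $d$ and let $\eta_k=(P_k-\hat P_k)^\circ$. The functions $w$ and $\eta_k$ are bounded in $C^2$. A change of variable and (1) give $\|\eta_k\|_{\rm K}\le C\varepsilon_i$. The primitive of $\eta_k$ is therefore bounded in $H^3$ and has $L^2$ norm at most $C\varepsilon_i$. By (2),
$$\|\eta_k\|_2\le C\min(1,\varepsilon_i^{2/3}),\qquad\|\eta_k'\|_2\le C\varepsilon_i^{1/3}.$$
The same bounds hold for $\eta_{k+1}$. Since $\hat P^\circ_{k+1}(v+\hat a_i)=\hat P_k^\circ(v)$, we have $\Gamma_i=\eta_k-\eta_{k+1}(\cdot+\hat a_i)$. Consequently,
$$\|\Gamma_i\|_{\rm K}\le C\varepsilon_i,\qquad\|\Gamma_i\|_2\,(\|\Gamma_i\|_2+\|\eta_k'\|_2)\le C\varepsilon_i.\tag{10}$$

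Let $z(v)=\tau_k-g^\circ(v)$. As $g^\circ(v)=\hat g(-1)+v+w(v)$, we have $\tau_{k+1}-g^\circ(v+\hat a_i)=z(v)-D_i(v)$. Thus
$$\Gamma_i=F(z)-F(z-D_i).$$
By A4, $|D_i|\le M|\Gamma_i|$ and $|\Gamma_i-F'(z)D_i|\le MD_i^2$. Differentiating $\eta_k$ gives $F'(z)(1+w')=\mu_i-\eta_k'$. These three relations yield
$$D_i=\frac{(1+w')\Gamma_i}{\mu_i}+R_i,\qquad|R_i|\le C|\Gamma_i|\,(|\Gamma_i|+|\eta_k'|).$$
By (10), $\|R_i\|_1\le C\varepsilon_i$.

To obtain (8), apply (1) to $\Gamma_i$ with the test function $\phi(1+w')/\mu_i$. To obtain (9), use the test function $\phi w'/\mu_i$. It is bounded, and its derivative has $L^1$ norm at most $C(1+\|\phi'\|_\infty\|w'\|_2)$. ∎

### A.3 Error Bounds for the Gaps

For any continuous $\omega$ on $[0,\ell]$ and any integer $j$,
$$e_j(\hat a_i)\int_0^1(\Delta_i\omega)e_j-\int_0^{\hat a_i}(\Delta_1\omega)e_j=\{1-e_j(\hat a_i)\}\int_0^1\omega e_j.\tag{11}$$
Indeed, by substitution and $e_j(1)=1$, the left side equals
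$$\Big(\int_{\hat a_i}^{1+\hat a_i}-\int_1^{1+\hat a_i}+\int_0^{\hat a_i}\Big)\omega e_j-e_j(\hat a_i)\int_0^1\omega e_j,$$
and the first three integrals sum to $\int_0^1\omega e_j$.

Taking $j=0$ and $\omega=w$ gives $a_i-\hat a_i=\int_0^{\hat a_i}D_1-\int_0^1D_i$. By (8) and $N_1\ge N_i$,
$$|\hat a_i-a_i|\le CZN_i^{-1/2}.\tag{12}$$
Lemma 3.1 now follows from (7). ∎

## B Proof of Theorem 3.2

### B.1 A Stability Inequality

**Lemma B.1.** *Let $f$ be the difference of two members of $\mathcal G$, and put $\rho=|\Delta f^\circ|_*+\hat J^{-\alpha}$. Then $\|f\|_2\le C\rho$ and $\|f'\|_2\le C\rho^{1-1/\alpha}$.*

*Proof.* Write $\omega=f^\circ$, $J=\hat J$ and $\kappa=|\Delta\omega|_*+J^{-1}\|\omega'\|_2$.

First expand $\Delta_1\omega$ in the cosine basis of $[0,\ell-1]$. Integration by parts and Bessel's inequality give $\sum_{j\ge J}b_j(\Delta\omega)^2\le CJ^{-2}\|\omega'\|_2^2$. Hence $\|\Delta_1\omega\|_2\le C\kappa$. Averaging over $[0,1/J]$ also gives
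$$|\Delta_1\omega(0)|^2\le2J\|\Delta_1\omega\|_2^2+2J^{-1}\|(\Delta_1\omega)'\|_2^2\le CJ\kappa^2.$$

Next let $\omega_j=\int_0^1\omega e_j$. By (11), $\omega_j=c_j(\Delta\omega)$ for $1\le j<J$. For larger $j$, use $2\pi\mathrm ij\,\omega_j=\int_0^1\omega'e_j-\Delta_1\omega(0)$ to obtain
$$\sum_{j\ge J}|\omega_j|^2\le C\big\{J^{-2}\|\omega'\|_2^2+J^{-1}|\Delta_1\omega(0)|^2\big\}\le C\kappa^2.$$
Since $\omega$ is real, Parseval's identity gives $\|\omega-\omega_0\|_{L^2[0,1]}\le C\kappa$. Applying $\omega(v+1)=\omega(v)+\Delta_1\omega(v)$ at most $2B$ times extends this bound to $[0,\ell]$.

Finally, $\int_If=0$ implies $\|f\|_2\le\|f-\omega_0\|_2\le C\kappa$. By (2), $\|f'\|_2\le C\|f\|_2^{1-1/\alpha}$. Therefore
$$\|f\|_2\le C|\Delta\omega|_*+CJ^{-1}\|f\|_2^{1-1/\alpha}.$$
Young's inequality bounds the last term by $\|f\|_2/2+CJ^{-\alpha}$. This proves the first claim, and the second follows from it. ∎

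### B.2 The Estimated Resolution

Write $J=J(a)$. We show that
$$\hat J\ge J/(CZ).\tag{13}$$
By (12) and the triangle inequality, $|\lambda_j(\hat a)^{1/2}-\lambda_j(a)^{1/2}|\le C_1Zj$ for a constant $C_1\ge1$. If $J\le2C_1Z$, then (13) follows from $\hat J\ge1$.

Otherwise, for $1\le j<J$, definition (4) gives $\lambda_j(a)^{1/2}\ge J^\alpha\ge2C_1Zj$. Hence $\lambda_j(\hat a)\ge\lambda_j(a)/4$, and
$$\sum_{1\le j<J}\lambda_j(\hat a)^{-1}\le4J^{-2\alpha}\le\lfloor J/2\rfloor^{-2\alpha}.$$
Thus $\hat J\ge\lfloor J/2\rfloor\ge J/3$, which proves (13).

### B.3 Error Bounds for the Corrected Estimator

Condition on the first parts of the samples, and write $\mathbb E_2$ for the conditional expectation. Since $|1-e_j(x)|\ge4\langle jx\rangle$, the choice of $i(j)$ together with (4) and (5) gives
$$\frac{\hat J}{N_1}+\sum_{1\le j<\hat J}\frac1{N_{i(j)}|1-e_j(\hat a_{i(j)})|^2}\le C\hat J^{-2\alpha}.\tag{14}$$
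Every integral in $b_j$ and in the numerator of $c_j$ has a test function with $|\phi|\le1$ and $\|\phi'\|_\infty\le2\pi\hat J$. Because $N_1\ge N_i$, (14) has the following consequence. If each such integral of the $i$th component of a vector is at most $AN_i^{-1/2}$, then the seminorm of the vector is at most $CA\hat J^{-\alpha}$. The same holds in root mean square. We use this three times.

*Pilot error.* The vector $D-\Delta w$ has constant components, and its first component is zero. As $\int_0^1e_j=0$ for $j\ge1$, we have $|D-\Delta w|_*=0$. Thus (8) gives $|\Delta w|_*\le CZ\hat J^{1-\alpha}$. By Lemma B.1,
$$\|w'\|_2\le C(Z\hat J^{1-\alpha})^{1-1/\alpha}\le CZ/\hat J,\tag{15}$$
where we used $(\alpha-1)^2\ge\alpha$ for $\alpha\ge3$.

*Linearization error.* Write $\Gamma/\mu=(\Gamma_i/\mu_i)_{i\le m}$. By (15), the right side of (9) is at most $CZ^2N_i^{-1/2}$. Hence
$$|D-\Gamma/\mu|_*\le CZ^2\hat J^{-\alpha}.$$

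*Sampling error.* After a change of variable, $\int_{I'}\phi(\hat D_i-\Gamma_i/\mu_i)$ is a difference of two integrals of $\bar P^{(2)}-P$ against bounded functions. These functions are fixed by the conditioning. Lemma A.1 therefore gives
$$\mathbb E_2|\hat D-\Gamma/\mu|_*^2\le C\hat J^{-2\alpha}.$$

It follows that $\mathbb E_2|\hat D-\Delta w|_*^2\le CZ^4\hat J^{-2\alpha}$. Comparing $\tilde g$ with $g$ in the correction step gives
$$|\Delta(\tilde g-g)^\circ|_*\le2|\hat D-\Delta w|_*+\hat J^{-\alpha}.$$
Lemma B.1 and (13) now yield
$$\mathbb E_2\|\tilde g-g\|_2^2\le CZ^4\hat J^{-2\alpha}\le CZ^{4+2\alpha}J(a)^{-2\alpha}.$$
Taking expectations and using (7) completes the proof. ∎

## C Proof of Theorem 3.3

### C.1 Parameter Construction

Let $J=J(a)$ and $\lambda_j=\lambda_j(a)$. By maximality in (4), $\sum_{j=1}^J\lambda_j^{-1}>(2J)^{-2\alpha}$. For a small constant $\zeta\in(0,1)$, we can therefore choose $\rho_1,\dots,\rho_J\ge0$ with
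$$\sum_{j=1}^J\rho_j^2=\zeta^2(2J)^{-2\alpha},\qquad\rho_j^2\lambda_j\le\zeta^2.\tag{16}$$
For $\nu\in\{0,1\}^J$, put
$$\xi_\nu(z)=\sum_{j=1}^J\nu_j\rho_j\sin(2\pi jz),\qquad H_\nu(z)=z+\xi_\nu(z).$$
By (16), $\xi_\nu$ has $H^\alpha[0,1]$ norm, and hence $C^2(\mathbb R)$ norm, at most $C\zeta$. For small $\zeta$ we have $1/2\le H_\nu'\le2$.

Let $\sigma$ be the logistic distribution function and $L_0=\lceil L\rceil$. Define
$$g_\nu(u)=H_\nu(L_0u),\qquad F_{d,\nu}(y)=\sigma\big(\tau^d_1-H_\nu^{-1}(\tau^d_1-y)\big).$$
The function $g_\nu$ is odd, with $g_\nu'\ge1$, $g_\nu(1)-g_\nu(-1)=2L_0$ and Sobolev norm bounded in terms of $(\alpha,L)$. Each $F_{d,\nu}$ is a distribution function that satisfies A4 for large $M$. All these parameters thus belong to $\Theta(\tau)$.

Fix $d$ and $k$, and write $A=\tau_k^d-\tau_1^d$ and $z=L_0u$. Under parameter $\nu$,
$$P_{d,k}(u)=\sigma\big(\tau_1^d-S_\nu(z)\big),\qquad S_\nu(z)=H_\nu^{-1}(H_\nu(z)-A).\tag{17}$$
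The function $S_\nu(z)-z$ is $1$-periodic.

### C.2 KL Bounds

Since $H_\nu(S_\nu(z))-H_\nu(z-A)=\xi_\nu(z)-\xi_\nu(z-A)$,
$$|S_\nu(z)-(z-A)|\le2|\xi_\nu(z)-\xi_\nu(z-A)|.$$
Let $\nu'$ differ from $\nu$ only in coordinate $j$, and put $\chi=H_{\nu'}-H_\nu=\pm\rho_j\sin(2\pi j\,\cdot)$. Then
$$H_{\nu'}(S_\nu(z))-H_{\nu'}(S_{\nu'}(z))=\chi(S_\nu(z))-\chi(z).$$
Inserting $\chi(z-A)$ on the right gives
$$|S_\nu(z)-S_{\nu'}(z)|\le4\pi\rho_j\big\{\langle jA\rangle+2j\,|\xi_\nu(z)-\xi_\nu(z-A)|\big\}.$$

The number $A$ is a sum of gaps of domain $d$, so $n_d\langle lA\rangle^2\le m\lambda_l$ for every $l$. By Parseval's identity and (16),
$$n_d\int_0^1|\xi_\nu(z)-\xi_\nu(z-A)|^2dz\le C\sum_{l=1}^J\rho_l^2\lambda_l\le C\zeta^2J.$$
Since $\rho_j^2\le J^{-2\alpha}$, we conclude that
$$n_d\int_0^1|S_\nu-S_{\nu'}|^2\le C\rho_j^2\lambda_j+C\zeta^2\rho_j^2J^3\le C\zeta^2.\tag{18}$$

For fixed $u$, the arguments $y_k$ of $\sigma$ in (17) satisfy $y_{k+1}-y_k\ge\gamma/2$. The category probabilities are $\sigma(y_1)$, $\sigma(-y_{K_d-1})$ and
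$$\sigma(y_k)-\sigma(y_{k-1})=\sigma(y_k)\,\sigma(-y_{k-1})\,(1-e^{y_{k-1}-y_k}).$$
Their logarithms have bounded Hessians on the convex set of vectors with gaps at least $\gamma/2$. The score has mean zero, so Taylor's formula bounds the conditional Kullback–Leibler (KL) divergence between two such vectors by $C\|y-y'\|_2^2$.

By A1, the fractional part of $L_0U^{(d)}$ has a bounded density. Periodicity and (18), summed over $d$ and $k$, therefore bound the full-sample KL divergence between $\nu$ and $\nu'$ by $C\zeta^2$. For small $\zeta$, Pinsker's inequality makes their total variation distance at most $1/2$.

### C.3 Completion of the Proof

We use Assouad's argument (Tsybakov, 2009, Section 2.7) with unequal weights. The functions $\sin(2\pi jL_0u)$ are orthonormal in $L^2(I)$. For any estimator $\check g$, let $\check\rho_j$ be the corresponding coefficients of $\check g(u)-L_0u$. By Bessel's inequality,
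$$\|\check g-g_\nu\|_2^2\ge\sum_{j=1}^J(\check\rho_j-\nu_j\rho_j)^2.$$
For all real $x$, we have $x^2+(x-\rho_j)^2\ge\rho_j^2/2$. By the total variation bound, the expectations of the $j$th term under two neighbors in coordinate $j$ sum to at least $\rho_j^2/4$. Averaging over $\nu$ gives
$$\mathcal R(\tau)\ge\frac18\sum_j\rho_j^2=\frac{\zeta^2}8(2J)^{-2\alpha}.\qquad∎$$

## D Proofs for Section 3.3

### D.1 Proof of Proposition 3.5

The function $Q$ is increasing and at most one. On the torus $(\mathbb R/\mathbb Z)^r$, let $\Lambda(y)=\sum_{i\ge2}N_i\langle y_i\rangle^2$. Then $\Lambda^{1/2}$ is symmetric and subadditive, and $\lambda_j=\Lambda(j\bar a)$ with $\bar a=(a_2,\dots,a_m)$.

For the first claim we use Dirichlet's pigeonhole argument. Fix $b>0$ and let $O=\{4\Lambda\le b\}$. By averaging, some translate of $O$ contains $j\bar a$ for at least $J\operatorname{vol}(O)$ indices $0\le j<J$. Subtracting the smallest of these indices gives
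$$\#\{0\le j<J:\lambda_j\le b\}\ge J\operatorname{vol}\{4\Lambda\le b\}.$$
Integrating against $x(x+b)^{-2}db$ yields
$$\sum_{j=0}^{J-1}\frac x{x+\lambda_j}\ge J\int\frac{x\,dy}{x+4\Lambda(y)}\ge\frac{JQ(x)}4.$$
For $J=J(a)$ and $x=J^{2\alpha}$, the left side is at most $2$ by (4). Thus $JQ(J^{2\alpha})\le8$. If $J>J_*$, then $Q(J^{2\alpha})\ge Q((J_*+1)^{2\alpha})>1/(J_*+1)$. Hence $J\le16J_*$.

For the second claim, put $J=\lfloor\eta J_*\rfloor+1\le J_*$ and $x=J^{2\alpha}$. If $J(a)<J$, then $\sum_{1\le j<J}x/\lambda_j>1$. The map $y\mapsto y/(1+y)$ is increasing and subadditive, so in this case
$$\sum_{1\le j<J}\frac x{x+\lambda_j}\ge\frac12.$$
For each $j\ge1$, the density of $j\bar a$ on the torus is at most $ML^r$. By Markov's inequality, the last event has probability at most
$$C(J-1)Q(x)\le C\eta J_*Q(J_*^{2\alpha})\le C\eta.\qquad∎$$

### D.2 Proof of Corollary 3.6 and Remark 3.8

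If all $qa_i$ are integers, then $\lambda_q=0$ and $J(a)\le q$. If some $a_i$ is irrational, then $\lambda_j\to\infty$ for each $j\ge1$, so $J(a)\to\infty$. Theorems 3.2 and 3.3 give part (i).

For part (ii), polar coordinates give, for $0<x\le n$,
$$Q(x)\asymp\begin{cases}(x/n)^{1/2},&r=1,\\(x/n)\log(2n/x),&r=2,\\x/n,&r\ge3.\end{cases}$$
Solving $JQ(J^{2\alpha})\asymp1$ gives $J_*^{-2\alpha}\asymp\psi_n$. The lower bound follows from Theorem 3.3 and Proposition 3.5.

For the upper bound, suppose that $\delta_j:=\max_i\langle ja_i\rangle\ge c_aj^{-\kappa}$ for all $j\ge1$. Two distinct indices $j,j'\ge0$ with $\delta_j,\delta_{j'}\le x$ satisfy $|j-j'|\ge\{c_a/(2x)\}^{1/\kappa}$. Since $\delta_0=0$,
$$\#\{1\le j<J:\delta_j\le x\}\le C_aJx^{1/\kappa}.$$
Summing over dyadic $x$ between $c_aJ^{-\kappa}$ and $1$ gives
$$\sum_{1\le j<J}\delta_j^{-2}\le C_a\begin{cases}J^2,&\kappa=1,\\J\log(2J),&\kappa=1/2,\\J,&\kappa<1/2.\end{cases}$$
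As $\lambda_j\ge cn\delta_j^2$, definition (4) yields $J(a)^{-2\alpha}=O(\psi_n)$ when $\kappa=1/r$. When $r\ge3$, any $\kappa<1/2$ suffices. In that case $\sum_jj^{-2r/5}<\infty$, so by the Borel–Cantelli lemma almost every $\bar a$ satisfies the hypothesis with $\kappa=2/5$.

In Remark 3.8, the case $(3,3)$ is the case $r=1$ with $N_2=n_t$. For $(4,3)$, the weights are $n_s$ and $n_t$. For $x\le n_s$, integrating first over the source coordinate gives
$$Q(x)\asymp\frac x{\sqrt{n_s}}\int_0^{1/2}\frac{dy}{\sqrt{x+n_ty^2}}\asymp\frac x{\sqrt{n_sn_t}}\log\big(1+\sqrt{n_t/x}\big).$$
This is of order $(x/n_s)^{1/2}$ when $x\gtrsim n_t$. For $1\le x\le n_t$, it is $x/\sqrt{n_sn_t}$ up to a logarithmic factor. The two stated rates follow. ∎

## E Proof of Proposition 3.9

For the lower bound, fix $\beta_s=\beta_t=(1,0,\dots,0)^\top$. The other coordinates of $X^{(d)}$ are then independent noise. The normal density satisfies A1, and by (17) the parameters in Supplement C satisfy the additional conditions for large $M$. The proof of Theorem 3.3 applies unchanged.

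For the upper bound, divide the source into three parts, each of size at least $n_s/5$. On one part we apply the linear estimator of Plan et al. (2017). Gaussian integration by parts gives
$$\mathbb E\big[X^{(s)}\mathbf 1\{Y^s>1\}\big]=\kappa\beta_s,\qquad\kappa=-\mathbb EP_{s,1}'(U^{(s)})\ge c.$$
The inequality holds because $-P_{s,1}'$ is nonnegative on $\mathbb R$ and at least $1/(MB)$ on $I$.

The coordinates of $X^{(s)}\mathbf 1\{Y^s>1\}$ are sub-Gaussian. With probability at least $1-1/n_s$, the sample mean therefore has coordinatewise error at most $\delta=C\{\log(pn_s)/n_s\}^{1/2}$. Keep its $s_1$ largest coordinates in absolute value. The resulting vector differs from $\kappa\beta_s$ in at most $2s_1$ coordinates, and in each by at most $2\delta$. Normalize it to obtain a unit vector $\hat\beta$, chosen arbitrarily if the vector is zero. On this event, the assumptions on $s_1$ and $h$ give
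$$\|\hat\beta-\beta_d\|_2^2\le Cn_d^{-1/2},\qquad d=s,t.$$

Condition on $\hat\beta$, and run Algorithm 1 on the remaining observations with the predictor $\hat U=X^\top\hat\beta\sim N(0,1)$. Put $\varrho=\hat\beta^\top\beta_d$, so that $1-\varrho=\|\hat\beta-\beta_d\|_2^2/2$. Given $\hat U=u$, the true index is $N(\varrho u,1-\varrho^2)$. For $u\in I$, Taylor's formula gives
$$\big|\mathbb P(Y^d\le k\mid\hat U=u)-P_{d,k}(u)\big|\le M(1-\varrho)+\frac M2\{(1-\varrho)^2+1-\varrho^2\}\le Cn_d^{-1/2}.$$
This is (6), so Supplements A and B bound the conditional risk by $CJ(a)^{-2\alpha}$. The loss is bounded because $\tilde g,g\in\mathcal G$. The exceptional event thus contributes at most $C/n_s$, which is at most $CJ(a)^{-2\alpha}$ by (5). ∎
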